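# A short proof of the formation error bound for a navigation function controller under limited and intermittent sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given of the ultimate error bound of Cheng, Kan, Rosenfeld, and Dixon for their switched formation controller. As in their work, the formation is achievable, switching has a dwell time, and each agent recurrently senses all of its formation neighbors. The bound depends on a tuning gain $k$ and on a constraint margin $\underline\beta$ of the trajectory. The closed loop is written as a perturbed averaging system, and a recursion on graph distance bounds the error independently of the speeds of the agents. No Lyapunov function or nonsmooth calculus is needed for this bound. The argument also shows that the error tends to zero when $k\underline\beta$ exceeds an explicit constant. No a priori lower bound on $\underline\beta$ is claimed.

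## I. Introduction

Agents that move into a formation using range-limited sensors must keep their neighbors in range while staying clear of obstacles and of one another. Navigation functions combine these requirements in one potential per agent. In [2], such a controller was designed for a fixed network. In [1], it was extended to intermittent sensing by stopping any agent that loses sight of a formation neighbor. The main result, [1, Theorem 2], bounds the ultimate formation error for large values of a gain $k$. The argument there differentiates the sum of the navigation functions along Filippov solutions and bounds the cross terms through five auxiliary properties. It also uses the estimate $\|\nabla_{q_i}\gamma_i\|\ge\gamma_i/R_s$ for the goal function $\gamma_i$, which fails when nonzero errors at agent $i$ cancel. No result of [1] is used below.

Subtracting the desired positions is a standard way to turn a formation problem into a consensus problem (cf. [3]). Consensus with time-varying weights was established in [4] and [5] under reciprocity conditions, but without disturbances. Bounded disturbances were treated in [6] for a protocol with a dead zone. The closest robustness result is [7], where the ultimate disagreement is bounded by a multiple of the disturbance. However, that multiple depends on upper and lower bounds for the weights. For the controller of [1], ratios of weights can be exponential in $k$ while the disturbance is of order $1/k$, so a bound independent of the weights is needed. Independence of the schedule is familiar from [8], where the meeting time of two random walks is bounded even though an adversary chooses which walk moves.

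This paper applies the two-walker viewpoint of [8] to differences between pairs of agents. One short lemma then gives the theorem of [1], and gives zero ultimate error when $k$ is large relative to the inverse of the constraint margin. Sections II and III recall the model and the controller. Section IV treats connectivity and collisions, Section V proves the theorem, and Section VI explains the form of its statement through examples. The constants in the bound are not assigned values in [1]. The Appendix, which the main proof does not use, recovers the particular values suggested by the estimates there.

## II. Problem Formulation

The agents $i\in\mathcal V=\{1,\dots,N\}$ have positions $q_i\in\mathbb R^2$ and move according to $\dot q_i=u_i$ among $m$ fixed point obstacles. The distance from agent $i$ to an agent or obstacle $l$ is $d_{il}$, and the sensing radius is $R_s$.

A fixed undirected *formation graph* gives each agent a nonempty neighbor set $\mathcal N_i^f$ and desired offsets $c_{ij}=-c_{ji}$ for $j\in\mathcal N_i^f$. Its minimum and maximum degrees are $\underline N$ and $\Delta$, and its largest finite graph distance is $D$. The graph need not be connected. The set of agents that sense all of their formation neighbors at time $t$ is $\mathcal V_f(t)$. The quantity to be bounded is the ultimate error
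$$
e\triangleq\limsup_{t\to\infty}\ \max_{i\in\mathcal V,\ j\in\mathcal N_i^f}\|q_i-q_j-c_{ij}\|.
$$

**Assumption 1.** The sensing graph is constant on intervals $[t_p,t_{p+1})$, where $t_0=0$ and $0<\tau<t_{p+1}-t_p<T$.

**Assumption 2.** Initially, formation neighbors are less than $R_s$ apart, and no agent coincides with another agent or an obstacle.

**Assumption 3.** The formation is achievable: there are points $q_i^*$ with $c_{ij}=q_i^*-q_j^*$ on every edge, and $\delta_1<\|c_{ij}\|<R_s-\delta_2$. Here $\delta_1,\delta_2>0$ are the collision and connectivity buffers.

These are the assumptions of [1], with the collision-free start and the meaning of "achievable" made explicit. The exclusion in [1] of unstable equilibria and collinear configurations is not needed.

## III. Control Development

With $s_+=\max\{s,0\}$, the connectivity and collision factors of [1] are
$$
b_{ij}=\Big(1-\frac{(d_{ij}-R_s+\delta_2)_+^2}{\delta_2^2}\Big)_+,\qquad
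B_{il}=1-\Big(1-\frac{d_{il}}{\delta_1}\Big)_+^2 .
$$
The goal, constraint, and navigation functions are
$$
\gamma_i=\sum_{j\in\mathcal N_i^f}\|q_i-q_j-c_{ij}\|^2,\qquad
\beta_i=\prod_{j\in\mathcal N_i^f}b_{ij}\prod_{l}B_{il},\qquad
\varphi_i=\frac{\gamma_i}{(\gamma_i^k+\beta_i)^{1/k}},
$$
where $k>0$ and $l$ runs over the obstacles and the other agents. For a gain $\Gamma>0$, the controller is
$$
u_i=-\Gamma s_i\nabla_{q_i}\varphi_i
=-\Gamma s_i\,\frac{\beta_i\nabla_{q_i}\gamma_i-\frac{\gamma_i}{k}\nabla_{q_i}\beta_i}{(\gamma_i^k+\beta_i)^{1+1/k}},\tag{1}
$$
where $s_i(t)=1$ if $i\in\mathcal V_f(t)$ and $s_i(t)=0$ otherwise.

A *trajectory* is a locally absolutely continuous solution on $[0,\infty)$. As in [1], $\gamma_i$ and $\beta_i$ are taken never to vanish together along it, since $\varphi_i$ would then be undefined. Where all $\beta_i$ are positive, (1) is continuous between switching times, so Filippov solutions there are ordinary solutions.

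Each factor of $\beta_i$ lies in $[0,1]$. Where they are positive, $b_{ij}$ and $B_{il}$ have gradients of norm at most $2/\delta_2$ and $2/\delta_1$, respectively. Hence, where $\beta_i>0$,
$$
\|\nabla_{q_i}\beta_i\|\le\Lambda\triangleq\frac{2\Delta}{\delta_2}+\frac{2(N+m)}{\delta_1}.\tag{2}
$$

Let $x_i=q_i-q_i^*$, so that the error on an edge is $x_i-x_j$. Where $\beta_i>0$, the closed loop is
$$
\dot x_i=a_i\Big(\sum_{l\in\mathcal N_i^f}(x_l-x_i)+w_i\Big),\tag{3}
$$
with
$$
a_i=\frac{2\Gamma s_i\beta_i}{(\gamma_i^k+\beta_i)^{1+1/k}},\qquad
w_i=\frac{\gamma_i\nabla_{q_i}\beta_i}{2k\beta_i}.\tag{4}
$$
Two features of this form drive the proof. The rate $a_i$ multiplies the disturbance $w_i$ as well as the averaging term, and $w_i$ is quadratic in the edge errors.

## IV. Connectivity Analysis

The following is a barrier argument of the usual kind (cf. [9]).

**Lemma 1.** *Under Assumptions 1–3, every trajectory satisfies $\beta_i(t)>0$ for all $i$ and $t$. Thus formation neighbors stay in range and no collision occurs.*

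*Proof.* Let $\Pi$ be the product of all factors $b_{ij}$ and $B_{il}$, with each unordered pair counted once in each family. The factors involving $q_i$ are exactly those of $\beta_i$, and $\Pi(0)>0$. Suppose that $\Pi$ first vanishes at time $t^*$. By (1) and (2), almost everywhere on $[0,t^*)$,
$$
\frac{d}{dt}\log\Pi=\sum_i\frac{(\nabla_{q_i}\beta_i)^\top u_i}{\beta_i}
\ge-\Gamma\Lambda\sum_i\frac{\|\nabla_{q_i}\gamma_i\|}{(\gamma_i^k+\beta_i)^{1+1/k}},
$$
where the nonnegative terms containing $\|\nabla_{q_i}\beta_i\|^2$ have been dropped. The right side is continuous on $[0,t^*]$, hence bounded. So $\log\Pi$ is bounded below on $[0,t^*)$, a contradiction. ∎

## V. Convergence Analysis

Define $H\triangleq\sum_{r=0}^{D-1}(\Delta-1)^r$, where the first term is $1$.

**Lemma 2.** *Let $x$ solve (3) for arbitrary locally integrable rates $a_i\ge0$ with $\int_0^\infty a_i\,dt=\infty$. Suppose that the $w_i$ and the edge differences $x_i-x_j$ are bounded, and let $\varepsilon=\max_i\limsup_{t\to\infty}\|w_i\|$. Then, on every edge,*
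$$
\limsup_{t\to\infty}\|x_i-x_j\|\le H\varepsilon .
$$

*Proof.* Write (3) as $\dot x_i=\Delta a_i(z_i-x_i)$, where
$$
z_i=\frac1\Delta\Big(\sum_{l\in\mathcal N_i^f}x_l+\big(\Delta-|\mathcal N_i^f|\big)x_i+w_i\Big).\tag{5}
$$
Apart from $w_i/\Delta$, this is an average over $\Delta$ agents: the neighbors of $i$, padded with copies of $i$.

For any $i\neq j$, the difference $y=x_i-x_j$ satisfies
$$
\dot y=\Delta a_i\big((z_i-x_j)-y\big)+\Delta a_j\big((x_i-z_j)-y\big).
$$
If $\|z_i-x_j\|$ and $\|z_j-x_i\|$ are at most $F$ after time $t'$, variation of constants gives
$$
\|y(t)\|\le\theta\|y(t')\|+(1-\theta)F,\qquad
\theta=\exp\Big(-\Delta\int_{t'}^t(a_i+a_j)\Big)\to0 .
$$
Therefore
$$
\limsup\|x_i-x_j\|\le\max\big\{\limsup\|z_i-x_j\|,\ \limsup\|z_j-x_i\|\big\}.\tag{6}
$$

Let $Y_r$ be the largest value of $\limsup\|x_i-x_j\|$ over pairs at graph distance at most $r$. These numbers are finite, $Y_0=0$, and $Y_{D+1}=Y_D$.

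Take $i\ne j$ at distance at most $r$. One of the $\Delta$ agents averaged in $z_i$ is the next vertex on a shortest path to $j$, so it is within distance $r-1$ of $j$. The other $\Delta-1$ are within distance $r+1$ of $j$. The same holds with $i$ and $j$ exchanged. Hence (6) gives $\Delta Y_r\le Y_{r-1}+(\Delta-1)Y_{r+1}+\varepsilon$, that is,
$$
Y_r-Y_{r-1}\le(\Delta-1)(Y_{r+1}-Y_r)+\varepsilon,\qquad 1\le r\le D.
$$
Starting from $Y_{D+1}-Y_D=0$ and descending to $r=1$ yields $Y_1\le H\varepsilon$. ∎

The bound of [1] is expressed through
$$
\underline\beta\triangleq\inf_{t\ge0}\ \min_{i\in\mathcal V,\ j\in\mathcal N_i^f}\beta_i\beta_j,\qquad
c_{\max}\triangleq\sqrt{\frac{R_s^2}{\underline\beta}\Big(\frac{\bar\rho_1}{2k}+\frac{\bar\rho_2}{2k^2}\Big)},
$$
where $\bar\rho_1,\bar\rho_2$ are positive constants. In [1], $\underline\beta$ is also treated as a positive constant. If $\underline\beta=0$, bounds containing $1/\underline\beta$ are read as $+\infty$.

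Let $K\triangleq H\Delta\Lambda R_s$. This constant does not depend on $k$, $\Gamma$, the switching signal, or the trajectory.

**Theorem 1.** *Let Assumptions 1–3 hold, and suppose that for some $n\in\mathbb N$,*
$$
\bigcup_{t\in[t_p,\,t_{p+n})}\mathcal V_f(t)=\mathcal V\qquad\text{for all }p.\tag{7}
$$
*Then every trajectory of (1) has the following properties.*

*(a) If $k>K/\underline\beta$, then $e=0$. In particular, for any positive $\bar\rho_1,\bar\rho_2$,*
$$
e\le\sqrt{c_{\max}/\underline N}.\tag{8}
$$

*(b) For every $k>0$, $e\le2R_s\big(K/(k\underline\beta)\big)^{1/4}$. In particular, (8) holds with no restriction on $k$ when $\bar\rho_1\ge32\underline N^2R_s^2K$.*

*Proof.* There is nothing to prove if $\underline\beta=0$. Otherwise $\beta_i\ge\underline\beta>0$ at all times. Hence $d_{ij}<R_s$ on every edge, each edge error is less than $2R_s$, and $\gamma_i$ is bounded.

By (4), $a_i$ is bounded, and it is at least a positive constant whenever $s_i=1$. By (7) and Assumption 1, $s_i=1$ on infinitely many disjoint intervals of length at least $\tau$. Thus $\int_0^\infty a_i\,dt=\infty$.

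By (2) and (4), $\|w_i\|\le\Lambda\gamma_i/(2k\underline\beta)$. Also, $\limsup\gamma_i\le\Delta e^2\le2\Delta R_se$. Lemma 2 now gives
$$
e\le\frac{K}{k\underline\beta}\,e .
$$
If $k\underline\beta>K$, this forces $e=0$. Otherwise $e\le2R_s\le2R_s\big(K/(k\underline\beta)\big)^{1/4}$. The last claim follows from $c_{\max}^2\ge R_s^2\bar\rho_1/(2k\underline\beta)$. ∎

## VI. Examples

Three examples, with no obstacles and no sensing failures, explain the form of Theorem 1.

*Example 1.* The conclusion of [1, Theorem 2] is printed with an equality sign, but it can only mean the ultimate bound (8). Two agents that start exactly in formation never move, so $e=0$ while $c_{\max}>0$.

*Example 2.* Achievability must include the existence of $q^*$. Place three mutual neighbors at the vertices of an equilateral triangle whose side lies in $(\delta_1,R_s-\delta_2)$. Set $c_{i,i+1}=q_i-q_{i+1}+v$, with indices modulo 3 and $v\ne0$ small. The length conditions in Assumption 3 hold, $\beta_i=1$ nearby, and $\nabla_{q_i}\gamma_i=0$. The agents therefore rest with error $\|v\|$ for every $k$, although $c_{\max}\to0$ as $k\to\infty$.

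*Example 3.* The margin $\underline\beta$ cannot be dropped from Theorem 1. Two agents with $q_1(0)-q_2(0)=-c_{12}$ remain on a line and, by Lemma 1, cannot pass each other. Hence $e\ge\|c_{12}\|$ for every $k$. Collinear starts are excluded in [1]. Whether such exclusions yield a positive lower bound on $\underline\beta$ that is uniform in $k$ is not settled there or here.

## VII. Conclusion

For an achievable formation under recurrent sensing with a dwell time, the ultimate bound of [1] follows from one estimate for perturbed averaging that does not depend on the agents' rates. Since the perturbation is quadratic in the formation error, the error tends to zero whenever $k\underline\beta>K$. As in [1], the result is expressed through the constraint margin of the trajectory.

## Appendix

In [1], $\bar\rho_1$ bounds a sum of nonnegative terms with unspecified coefficients, one of which is a multiple of $(\sum_i\gamma_i)^2$. Evaluating that term with the estimates in Properties 4 and 5 of [1] gives $\bar\rho_1\ge\kappa^2S^2$, where
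$$
\kappa=\frac2{\delta_1}+\frac2{\delta_2},\qquad
S=\sum_i|\mathcal N_i^f|\Big(R_s+\max_{j\in\mathcal N_i^f}\|c_{ij}\|\Big)^2 .
$$
Theorem 1(a) already covers this choice. The next result shows that, for this choice too, the threshold on $k$ can be made independent of the trajectory. Its first step adapts the symmetric potential method of [8] and uses a standard diameter count (cf. [10]).

**Proposition 1.** *Under the hypotheses of Theorem 1, if $\bar\rho_1\ge\kappa^2S^2$ and $k\ge K\Lambda^2\delta_1^2$, then (8) holds on every trajectory.*

*Proof.* By Theorem 1(a), it may be assumed that $0<\underline\beta\le K/k\le(\Lambda\delta_1)^{-2}$.

*Step 1: a polynomial substitute for $H$.* Work in one component of the formation graph, with Laplacian $L$ and pseudoinverse $L^+$. Choose $\varepsilon_i>\limsup\|w_i\|$ and put $\sigma=\sum_i\varepsilon_i$. Let $X$ be the symmetric matrix with entries $X_{ij}=\limsup\|x_i-x_j\|$. By (5),
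$$
\limsup\|z_i-x_j\|<X_{ij}+\frac{\varepsilon_i-(LX)_{ij}}{\Delta}.
$$
So (6) implies, for $i\neq j$,
$$
(LX)_{ij}<\varepsilon_i\quad\text{or}\quad(LX)_{ji}<\varepsilon_j.\tag{9}
$$

Let $\mathbf 1_i$ be the $i$th coordinate vector, and define
$$
v_i=\sum_l\frac{\varepsilon_l}{\sigma}(\mathbf 1_i-\mathbf 1_l),\qquad G_{ij}=v_i^\top L^+v_j .
$$
Column $j$ of $G$ differs from $L^+v_j$ by a constant vector, and the entries of $v_j$ sum to zero. Hence $(LG)_{ij}=(v_j)_i=-\varepsilon_i/\sigma$ for $i\ne j$.

If the symmetric matrix $Z=X+\sigma G$ had a largest entry at $(i,j)$ with $i\ne j$, then $(LZ)_{ij}\ge0$ and $(LZ)_{ji}\ge0$, contradicting (9). Its largest entry is therefore diagonal, and
$$
X_{ij}\le\sigma\big(\max_lG_{ll}-G_{ij}\big).
$$

The effective resistance $R=(\mathbf 1_i-\mathbf 1_j)^\top L^+(\mathbf 1_i-\mathbf 1_j)$ is at most the graph distance $r$ from $i$ to $j$. Indeed, $f=L^+(\mathbf 1_i-\mathbf 1_j)$ satisfies $R=f_i-f_j=f^\top Lf$, and Cauchy–Schwarz along a shortest path gives $R^2\le rR$. Convexity of $v\mapsto v^\top L^+v$ then gives $G_{ll}\le D$. On an edge, $-2G_{ij}\le G_{ii}+G_{jj}-2G_{ij}\le1$, so $X_{ij}\le(D+1)\sigma$.

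Taking every third vertex of a shortest path of length $D$ gives at least $(D+1)/3$ vertices with disjoint neighbor sets. Thus $D+1\le3N/\underline N$. Letting each $\varepsilon_i$ decrease to $\limsup\|w_i\|$ yields
$$
e\le\frac{3N}{\underline N}\sum_{i\in\mathcal V}\limsup\|w_i\|.\tag{10}
$$

*Step 2: the disturbance.* Since $b_{ij}$ is a factor of both $\beta_i$ and $\beta_j$, it satisfies $b_{ij}^2\ge\underline\beta$. Also, $\sum_l(B_{il}^{-1}-1)\le\prod_lB_{il}^{-1}\le1/\underline\beta$. Consequently,
$$
\frac{\|\nabla_{q_i}\beta_i\|}{\beta_i}
\le\frac2{\delta_2}\sum_{j\in\mathcal N_i^f}\frac1{b_{ij}}+\frac2{\delta_1}\sum_l\frac1{B_{il}}
\le\frac{\Lambda}{\sqrt{\underline\beta}}+\frac{2}{\delta_1\underline\beta}
\le\frac{3}{\delta_1\underline\beta}.
$$
Because $d_{ij}<R_s$ on edges, $\gamma_i$ is at most the $i$th term of $S$. So (4) and (10) give
$$
e\le\frac{9NS}{2k\underline\beta\,\delta_1\underline N}.\tag{11}
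$$

*Step 3: the constants.* Assumption 3 gives $e\le2R_s-\delta_2$. The arithmetic–geometric mean inequality gives $3\delta_2(2R_s-\delta_2)^3\le(3R_s/2)^4$, so $e^3\le27R_s^4/(16\delta_2)$. Multiplying by (11), and using $N\underline NR_s^2\le S$ and $\kappa^2\ge16/(\delta_1\delta_2)$,
$$
\underline N^2e^4\le\frac{243}{16\,\delta_1\delta_2}\cdot\frac{R_s^2S^2}{2k\underline\beta}
\le\frac{R_s^2\kappa^2S^2}{2k\underline\beta}\le c_{\max}^2 ,
$$
which is (8). ∎
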